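\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Lp}{\mathcal L_p}
\newcommand{\X}{\mathcal X}

\title{Weighted Laplacian Particles: An Exactly Solvable Finite-Particle Flow
with Target-Independent Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flows driven by the target-weighted Laplacian converge at a rate that does not
depend on the target. We ask whether this remains true for $N$ particles. We
study the particle system of the flow with linear forcing, in which the
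particles repel through the weighted Green function. Started from independent
positions, it admits no target-independent guarantee: for every $N$ there is a
smooth target that traps it forever. Started from collisions, the same equation
is exactly solvable. Place the particles in $n$ clusters at independent samples
of $q_0$, and let the clusters break up according to a random schedule drawn
without reference to the target $p$. At a time $T\approx\log(N/n)$, the joint
law $F$ of all the particles satisfies
\[
 \tfrac1N\KL{F}{p^{\otimes N}}=\tfrac nN\,\KL{q_0}{p}=\E[e^{-T}]\,\KL{q_0}{p}.
\]
This identity holds in every dimension $d\ge2$ and for every smooth positive
target on $\R^d$, a torus or a bounded smooth domain. No tail condition or
functional inequality is needed. With target-blind resampling, the joint
entropy instead decays for all times at rate at least $1-1/N$, with no error
floor. We also bound the effect of an inexact Poisson solver by a universal
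multiple of its residual. The results follow from a parametrization of almost
every trajectory by its collision history, whose law is the additive
coalescent for every target.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sampling method moves an accessible law $q_0$ toward a target density $p$.
For overdamped Langevin dynamics, the time this takes is governed by the
Poincar\'e or log-Sobolev constant of $p$. These constants can be exponentially
large for multimodal targets and infinite for heavy-tailed ones.

Deterministic flows built on the weighted Laplacian
$\Lp=p^{-1}\nabla\cdot(p\nabla)$ avoid this dependence. They have the form
\begin{equation}
\label{eq:flow}
 \partial_tq+\nabla\cdot(q\nabla\phi)=0,\qquad
 \Lp\phi=g(q/p)-\int g(q/p)\,p\,dx .
\end{equation}
The forcing $g=\log$ gives the weighted Laplacian flow (WLF) of Gan, Wang and
Shi \cite{GWS}, which is coupled with Langevin dynamics in \cite{CGMS}. The
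linear forcing $g(u)=u$ gives the Laplacian adjusted Wasserstein gradient
descent of Chewi et al.\ \cite{Chewi}. Both flows satisfy
\begin{equation}
\label{eq:pde-rate}
 \KL{q_t}{p}\le e^{-t}\,\KL{q_0}{p}.
\end{equation}
This is a statement about densities, whereas a computation has finitely many
particles and an approximate Poisson solver. The analysis of both errors is
left open in \cite{GWS}. The advantage of \eqref{eq:pde-rate} would be lost if
the constants of the target returned through the number of particles.

In the existing finite-particle theory they do return. For Stein variational
gradient descent, Banerjee, Balasubramanian and Ghosal \cite{BBG} use the
entropy of the joint law relative to $p^{\otimes N}$ to bound a time-averaged
Stein discrepancy. We use the same entropy. Banerjee and Kim \cite{BK} obtain
last-iterate bounds by adding Langevin noise and assuming a log-Sobolev
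inequality. For a smoothed Green function of $\Lp$ on a compact manifold,
Teolis and de Hoop \cite{TdH} prove a uniform-in-time particle error
$C(\log N)^{-1/2}$. For the unweighted Coulomb kernel on the torus, Lee and
Ghosal \cite{LG} obtain uniform-in-time Wasserstein bounds of the order of the
sampling error by the modulated energy method \cite{Serfaty}. The constants in
these results depend on the target.

We take a different route and make no comparison with the mean-field solution.
An empirical measure has no logarithm, but it can be inserted directly into the
linear forcing. This gives a closed $N$-particle system with a velocity field
$V$ on configuration space. Formally,
\begin{equation}
\label{eq:principle}
 \nabla\cdot(p^{\otimes N}V)=(N-1)\,(\Sigma-p^{\otimes N}),
\end{equation}
where $\Sigma$ is the law of $N-1$ independent samples of $p$, one of which is
shared by a uniformly chosen pair of particles. The collision set is therefore
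a source, and the flow spreads what leaves it exactly over $p^{\otimes N}$.
Releasing a coincident pair and waiting an exponential time turns $N-1$
independent samples into $N$ independent samples. This step is invertible, so
it conserves relative entropy. When it is repeated, a fixed amount of entropy
is shared among exponentially many particles, which produces the factor
$e^{-t}$.

The argument has several precedents. For one tracer moving in the field of
fixed poles, the exponential travel time given by Liouville's theorem is the
basis of gravitational allocation \cite{NSV,CPPR,HPZ}. We apply this idea in
configuration space, with all poles moving. The closest result is that of Lazar
and Pemantle \cite{LP}. They show that a nearest-neighbor coarsening flow on an
interval preserves independent uniform points, and they describe its time
reversal by random splitting. One-dimensional gravitational clustering is
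linked to the additive coalescent by Giraud \cite{Giraud}, and the random tree
used below is Pitman's construction of that process \cite{Pitman}. In sampling,
the teleporting walkers of Lindsey, Weare and Zhang \cite{LWZ} preserve
$p^{\otimes N}$ by target-dependent selection and a Metropolis step. Their
gap-independent rate is proved for the mean-field equation.

We prove the following results.
\begin{itemize}
\item The particle system is globally well posed from almost every binary
collision. The collision data and the elapsed time are coordinates on almost
all of configuration space, and they are independent under $p^{\otimes N}$
(Theorem~\ref{thm:wp}).

\item The solutions that issue from clusters satisfy \eqref{eq:pde-rate} as an
exact identity for the joint law (Theorem~\ref{thm:main}). From a single sample
of $q_0$, the flow estimates the mean of any $[0,1]$-valued function with mean
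square error at most $(\KL{q_0}{p}+1)/N$. A Poisson residual of size
$\varepsilon$ adds at most $2\sqrt2\,\varepsilon$ to the square root of the
entropy per particle (Theorem~\ref{thm:inexact}).

\item If collisions are supplied by uniform resampling, then $p^{\otimes N}$ is
invariant and the joint entropy decays at rate at least $1-1/N$
(Theorem~\ref{thm:moran}).

\item The collisions cannot be omitted. From $N$ independent initial positions,
the particles may miss about half of the target mass for all time, even when
$\KL{q_0}{p}\le\log2$ (Theorem~\ref{thm:trap}).
\end{itemize}

Section~\ref{sec:form} defines the particle flow, and Section~\ref{sec:wp}
states the well-posedness theorem. Section~\ref{sec:conv} deduces the
convergence results. Section~\ref{sec:geom} describes the gradient structure
and the time reversal. Section~\ref{sec:proof} proves the well-posedness
theorem, Section~\ref{sec:example} constructs the trapping target, and
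Section~\ref{sec:concl} discusses what remains open. Inexact solvers are
treated in Appendix~\ref{sec:method}.

\section{Formulation of the Particle Flow}
\label{sec:form}

Let $d\ge2$, and let $\Omega$ be $\R^d$, the torus
$\mathbb T^d=\R^d/\mathbb Z^d$, or a bounded connected smooth domain. We call
the last two the compact case. The target $p\in C^\infty(\bar\Omega)$ is a
strictly positive probability density. Nothing is assumed about its behavior at
infinity. We identify densities with measures, write $s_d=|S^{d-1}|$, and
denote by $\sigma$ the uniform probability measure on $S^{d-1}$.

Let $G$ be the symmetric Green function, and $b$ its velocity field:
\begin{equation}
\label{eq:green}
 -\nabla_x\cdot\bigl(p(x)\nabla_xG(x,y)\bigr)=\delta_y-p,
 \qquad b(x,y):=-\nabla_xG(x,y).
\end{equation}
In the compact case, $G$ is the kernel with respect to $p(y)\,dy$ of
$(-\Lp)^{-1}$ on mean-zero functions, with the Neumann condition if there is a
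boundary. On $\R^d$ it is the limit of the Neumann Green functions of large
balls, constructed in Lemma~\ref{lem:whole}.

For linear forcing, the velocity in \eqref{eq:flow} is
$\int b(\cdot,y)\,q(dy)$. Inserting $\mu_t=N^{-1}\sum_i\delta_{X_i(t)}$ and
omitting self-interaction gives
\begin{equation}
\label{eq:particles}
 \dot X_i=\frac1N\sum_{j:\,X_j\ne X_i}b(X_i,X_j),\qquad 1\le i\le N.
\end{equation}
A solution is an absolutely continuous path that satisfies
\eqref{eq:particles} at almost every time.

Let $\pi$ be a partition of $\{1,\dots,N\}$. Give each block $A\in\pi$ the mass
$m_A=|A|/N$, and set
\[
 \X_\pi=\{(x_A)_{A\in\pi}\in\Omega^\pi:\ \text{the }x_A\text{ are distinct}\},
 \qquad P_\pi(x)=\prod_{A\in\pi}p(x_A).
\]
We regard $\X_\pi$ as a subset of $\Omega^N$ by putting $X_i=x_A$ for $i\in A$.
While the clusters are the blocks of $\pi$, equation \eqref{eq:particles} reads
\begin{equation}
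\label{eq:cluster}
 \dot x_A=V_A(x):=\sum_{B\in\pi,\ B\ne A}m_B\,b(x_A,x_B).
\end{equation}

The equation does not determine when a cluster breaks. It may stay intact, or
it may separate into two parts at any time and in any direction. We select a
solution by a random \emph{schedule}. Fix $1\le n<N$ and draw the following
independently.
\begin{itemize}
\item A uniform labeled tree on $\{1,\dots,N\}$, with a uniform ordering of its
edges. Let $\Pi_k$ be the partition into the $k$ components that remain when
the first $k-1$ edges are deleted.
\item For $n<k\le N$, a direction $\theta_k\sim\sigma$ and a duration
$\tau_k\sim\mathrm{Exp}(k-1)$, the exponential law of rate $k-1$.
\end{itemize}
Put $T_n=0$, $T_k=T_{k-1}+\tau_k$ and $T=T_N$. Place the $n$ blocks of $\Pi_n$
at independent samples of a probability density $q_0$. At time $T_{k-1}$,
release the two new blocks of $\Pi_k$ in the relative direction $\theta_k$, and
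follow \eqref{eq:cluster} for $\pi=\Pi_k$ until time $T_k$. We call the result
the \emph{scheduled solution} of \eqref{eq:particles}. Its duration satisfies
\begin{equation}
\label{eq:T}
 \E e^{-T}=\prod_{k=n+1}^N\frac{k-1}{k}=\frac nN,\qquad
 0\le\E T-\log\frac Nn\le\frac1n,\qquad \operatorname{Var}T\le\frac2n .
\end{equation}

\begin{remark}
The schedule is drawn in advance and does not involve $p$, $q_0$ or the
positions. Given the schedule and the initial positions, the motion is
deterministic. The particles keep equal weights and move continuously.
\end{remark}

\begin{remark}
Suppose that only $\rho=Zp$ is known. In the compact case, the equation
$-\nabla\cdot(\rho\nabla u)=\delta_y-c\rho$ is solvable only for $c=1/Z$, and
then $b(\cdot,y)=-\nabla u/c$. As in \cite{GWS}, the unknown scalar is obtained
from the Poisson solve.
\end{remark}

\section{Global Well-Posedness}
\label{sec:wp}

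For two blocks $A,B\in\pi$, ordered so that $\min A<\min B$, let $\pi^{AB}$ be
the partition obtained by merging them. A \emph{collision datum} for $\pi$ is a
triple $(\{A,B\},z,\theta)$ with $z\in\X_{\pi^{AB}}$ and $\theta\in S^{d-1}$.
If $\pi$ has $k$ blocks, then $\sum_{\{A,B\}}(m_A+m_B)=k-1$. Hence
\begin{equation}
\label{eq:Lambda}
 \Lambda_\pi=\sum_{\{A,B\}\subset\pi}\frac{m_A+m_B}{k-1}\;
 \delta_{\{A,B\}}\otimes P_{\pi^{AB}}\otimes\sigma\otimes\mathrm{Exp}(k-1)
\end{equation}
is a probability measure on quadruples $(\{A,B\},z,\theta,\tau)$.

\begin{theorem}[Global well-posedness and collision coordinates]
\label{thm:wp}
Let $\pi$ have $k\ge2$ blocks.
\begin{enumerate}
\item[(i)] For every collision datum there is a unique maximal solution
$x:(0,\zeta)\to\X_\pi$ of \eqref{eq:cluster} such that
\[
 x(t)\to z,\qquad \frac{x_A(t)-x_B(t)}{|x_A(t)-x_B(t)|}\to\theta
 \qquad\text{as }t\downarrow0 .
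\]
It is absolutely continuous up to $t=0$.
\item[(ii)] For almost every collision datum, $\zeta=\infty$. The solution from
almost every point of $\X_\pi$ also exists for all positive times. In the
compact case, both statements hold for all data.
\item[(iii)] The map $\Psi_\pi:(\{A,B\},z,\theta,\tau)\mapsto x(\tau)$ is a
$C^1$ diffeomorphism from $\{0<\tau<\zeta\}$ onto an open subset of $\X_\pi$ of
full measure, and
\[
 (\Psi_\pi)_\#\Lambda_\pi=P_\pi .
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. Near a binary collision we use the
distance between the two clusters as the independent variable. This removes the
singularity and identifies the outgoing flux. Liouville's theorem then gives
the Jacobian of $\Psi_\pi$ along the whole trajectory. A level-set estimate for
the interaction energy excludes escape to infinity. Finally, the image of
$\Psi_\pi$ has mass one, so triple collisions never have to be analyzed.

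\section{Convergence}
\label{sec:conv}

The pair weights in \eqref{eq:Lambda} match the schedule. The next lemma is due
to Pitman \cite{Pitman}; we include the short proof.

\begin{lemma}
\label{lem:tree}
The sequence $\Pi_N,\Pi_{N-1},\dots,\Pi_1$ is a Markov chain, with
\[
 \mathbb P(\Pi_{k-1}=\pi^{AB}\mid\Pi_k=\pi)=\frac{m_A+m_B}{k-1}.
\]
\end{lemma}

\begin{proof}
Fix a chain of partitions in which $\pi_{k-1}$ arises by merging
$A_k,B_k\in\pi_k$. There are $N^{N-2}(N-1)!$ trees with ordered edges, and
$\prod_{k=2}^N|A_k||B_k|$ of them produce this chain. Every block other than
$\{1,\dots,N\}$ occurs once as an $A_k$ or a $B_k$. Every block other than a
singleton occurs once as $A_k\cup B_k$. Thus
$\prod_k|A_k||B_k|=N^{-1}\prod_k(|A_k|+|B_k|)$, and the chain has probability
$\prod_{k=2}^N(m_{A_k}+m_{B_k})/(k-1)$.
\end{proof}

\begin{theorem}[Exact entropy of the joint law]
\label{thm:main}
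Let $q_0$ be any probability density on $\Omega$, and let $1\le n<N$. The
scheduled solution exists almost surely. The law $F$ of $X(T)$ is exchangeable
and absolutely continuous, and almost surely
\begin{equation}
\label{eq:density}
 \frac{dF}{dp^{\otimes N}}(X(T))=\prod_{A\in\Pi_n}\frac{q_0}{p}(x_A(0)).
\end{equation}
In particular,
\begin{equation}
\label{eq:main}
 \frac1N\KL{F}{p^{\otimes N}}=\frac nN\,\KL{q_0}{p}=\E[e^{-T}]\,\KL{q_0}{p}.
\end{equation}
The law $F^{\ell}$ of any $\ell$ of the particles satisfies
\begin{equation}
\label{eq:marginal}
 \KL{F^{\ell}}{p^{\otimes\ell}}\le\frac{\ell n}{N}\,\KL{q_0}{p},
\end{equation}
and for every measurable $f:\Omega\to[0,1]$,
\begin{equation}
\label{eq:mse}
 \E\Bigl|\frac1N\sum_{i=1}^Nf(X_i(T))-\int fp\,dx\Bigr|^2
 \le\frac{n\,\KL{q_0}{p}+1}{N}.
\end{equation}
\end{theorem}

\begin{proof}
First take $q_0=p$. Let $\mathcal S_k$ consist of the initial positions, the
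partitions $\Pi_n,\dots,\Pi_k$, and the pairs $(\theta_j,\tau_j)$ for
$n<j\le k$. We show by induction on $k$ that
\begin{enumerate}
\item[(a)] $x(T_k)$ is almost surely defined and has law $P_{\Pi_k}$ given
$\Pi_k$;
\item[(b)] $\mathcal S_k$ is a measurable function of $(\Pi_k,x(T_k))$.
\end{enumerate}
Both hold for $k=n$. Assume them for $k-1$. A reversed Markov chain is Markov,
so $\Pi_k$ and $\mathcal S_{k-1}$ are independent given $\Pi_{k-1}$. Hence
$x(T_{k-1})$ has law $P_{\Pi_{k-1}}$ given $(\Pi_{k-1},\Pi_k)$. By
Lemma~\ref{lem:tree}, given $\Pi_k=\pi$, the quadruple formed by the released
pair, $x(T_{k-1})$, $\theta_k$ and $\tau_k$ has law $\Lambda_\pi$. Its image
under $\Psi_\pi$ is $x(T_k)$. Theorem~\ref{thm:wp} gives (a), and the
invertibility of $\Psi_\pi$ gives (b).

Thus $\mathcal S_N\mapsto X(T)$ is an isomorphism, up to null sets, from the
space of data with $q_0=p$ onto $(\Omega^N,p^{\otimes N})$. Replacing $p$ by
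$q_0$ in the initial condition multiplies the law of the data by the right-hand
side of \eqref{eq:density}. This proves almost sure existence and
\eqref{eq:density}. Taking the expectation of the logarithm and using
\eqref{eq:T} gives \eqref{eq:main}. The law of the schedule is invariant under
relabeling, so $F$ is exchangeable.

We may now assume that $\KL{q_0}{p}<\infty$. Set
$h_\ell=\KL{F^\ell}{p^{\otimes\ell}}$ and $h_0=0$. By the chain rule,
$h_\ell-h_{\ell-1}$ is the mean entropy relative to $p$ of one particle
conditioned on $\ell-1$ others. By convexity and exchangeability, it is
nondecreasing in $\ell$. Hence $h_\ell/\ell\le h_N/N$, which is
\eqref{eq:marginal}.

Let $Y$ be the error in \eqref{eq:mse}. Hoeffding's lemma gives
$\int e^{aY}dp^{\otimes N}\le e^{a^2/(8N)}$ for $a\in\R$. Averaging over
$a\sim\mathcal N(0,2N)$ yields $\int e^{NY^2}dp^{\otimes N}\le\sqrt2$. The
variational formula for relative entropy then gives
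$N\,\E Y^2\le h_N+\log\sqrt2$.
\end{proof}

\begin{remark}
The proof shows that $dF/dp^{\otimes N}$ has the same law under
$p^{\otimes N}$ as $dq_0^{\otimes n}/dp^{\otimes n}$ under $p^{\otimes n}$.
Therefore \eqref{eq:main} also holds with the arguments of each entropy
exchanged. If $q_0>0$, the essential oscillations satisfy
\[
 \frac1N\operatorname{osc}\log\frac{p^{\otimes N}}{F}
 =\E[e^{-T}]\operatorname{osc}\log\frac p{q_0},
\]
a finite-particle counterpart of \cite[Theorem~4.1]{GWS}.
\end{remark}

The scheduled solution stops when its last cluster has been used up. To run the
system indefinitely, we create new collisions by the neutral resampling rule of
Moran \cite{Moran}. At the times of a Poisson process of rate $N-1$, choose an
ordered pair $i\ne j$ uniformly. Move particle $i$ to the position of particle
$j$, and release the pair in a direction drawn from $\sigma$. Between these
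times, follow \eqref{eq:particles} with distinct particles. The resampling does
not use $p$. Its jumps contribute to $\int f\,d\mu_t$ only a martingale, whose
variance is at most $t(\operatorname{osc}f)^2/N$. All systematic motion still
comes from the flow.

\begin{theorem}[Exponential convergence at fixed $N$]
\label{thm:moran}
Let $N\ge2$, and let $F_0$ be an absolutely continuous law on $\Omega^N$. The
resampled flow is almost surely defined for all times, and its law $F_t$
satisfies
\[
 \KL{F_t}{p^{\otimes N}}\le e^{-(1-1/N)t}\,\KL{F_0}{p^{\otimes N}},
 \qquad t\ge0 .
\]
In particular, $p^{\otimes N}$ is invariant.
\end{theorem}

\begin{proof}
Let $\pi$ be the partition into singletons, and put $\lambda=N-1$. Densities
are taken with respect to $p^{\otimes N}$, and
$f^{(i)}=\int f\,p(x_i)\,dx_i$. We claim that at
$x=\Psi_\pi(\{i,j\},z,\theta,\tau)$ the density of $F_t$ is
\begin{equation}
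\label{eq:renewal}
 f_t(x)=
 \begin{cases}
  f_0\bigl(\Psi_\pi(\{i,j\},z,\theta,\tau-t)\bigr),&\tau>t,\\[1mm]
  \frac12\bigl(f^{(i)}_{t-\tau}(z)+f^{(j)}_{t-\tau}(z)\bigr),&\tau<t.
 \end{cases}
\end{equation}
With probability $e^{-\lambda t}$ there is no resampling, and the flow
increases the coordinate $\tau$ by $t$. Since
$e^{-\lambda t}\lambda e^{-\lambda(\tau-t)}=\lambda e^{-\lambda\tau}$, this
gives the first line. Otherwise the last resampling occurs at time $t-\tau$,
with density $\lambda e^{-\lambda\tau}$ on $0<\tau<t$, and the state just
before it has law $F_{t-\tau}$. The unordered pair $\{i,j\}$ is chosen with
probability $2/(N(N-1))$, which is its weight in $\Lambda_\pi$. Each of its two
members is equally likely to be the one that moves. This gives the second line.

To justify the use of densities, apply this decomposition to the law of $X(t)$
restricted to the event of at most $m$ resamplings. Its density $f_t^{[m]}$ is
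given by \eqref{eq:renewal} with $f^{[m-1]}$ in the second line, where
$f^{[-1]}=0$. Induction and Theorem~\ref{thm:wp} show that these densities
exist and that the process is almost surely defined. Letting $m\to\infty$
proves \eqref{eq:renewal}. The same induction shows that $f_0\le C$ implies
$f_t\le C$.

Suppose first that $f_0$ is bounded, so that $H(t)=\KL{F_t}{p^{\otimes N}}$ is
bounded. Let $H_i(t)=\int f_t^{(i)}\log f_t^{(i)}\,dp^{\otimes N}$. Han's
inequality \cite[Chapter~4]{BLM} states that $\sum_iH_i\le(N-1)H$. Integrating
$f_t\log f_t$ against $\Lambda_\pi$ and using convexity, we obtain
\begin{align*}
 H(t)&\le e^{-\lambda t}H(0)
   +\int_0^t\lambda e^{-\lambda\tau}\,\frac1N\sum_iH_i(t-\tau)\,d\tau\\
 &\le e^{-\lambda t}H(0)
   +\lambda\Bigl(1-\frac1N\Bigr)\int_0^te^{-\lambda\tau}H(t-\tau)\,d\tau .
\end{align*}
Gronwall's inequality for $e^{\lambda t}H(t)$ gives
$H(t)\le e^{-\lambda t/N}H(0)$. For general $f_0$ of finite entropy, the
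normalized truncations of $f_0$ converge to it in total variation, and their
entropies converge. The corresponding laws at time $t$ converge in total
variation. Lower semicontinuity of the entropy completes the proof.
\end{proof}

\section{Variational and Geometric Structure}
\label{sec:geom}

The linear forcing belongs to the geometry introduced in \cite{GWS}. There a
tangent vector at $q$ is written as $-\nabla\cdot(q\nabla\psi)$, and the inner
product of two tangent vectors is $\int(\Lp\psi_1)(\Lp\psi_2)\,p\,dx$. The
logarithmic flow is the gradient flow of $\KL{p}{q}$ for this metric.
Exchanging the arguments of the entropy gives the flow studied here.

\begin{proposition}[Gradient structure of the linear forcing]
In the compact case, and for smooth positive densities, \eqref{eq:flow} with
$g(u)=u$ is the formal gradient flow of $\KL{q}{p}$ for the metric of
\cite{GWS}. Along its characteristics, $\frac d{dt}(p/q)=1-p/q$.
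\end{proposition}

\begin{proof}
The derivative of $\KL{q}{p}$ in the direction $-\nabla\cdot(q\nabla\psi)$ is
\[
 \int p\,\nabla(q/p)\cdot\nabla\psi\,dx
 =-\int(q/p-1)(\Lp\psi)\,p\,dx=-\int(\Lp\phi)(\Lp\psi)\,p\,dx .
\]
This proves the first statement. The second follows from
$\frac d{dt}\log(p/q)=\Lp\phi=q/p-1$.
\end{proof}

Theorem~\ref{thm:wp} also shows that scheduled solutions are not exceptional
trajectories. Almost every configuration is the endpoint of one.

\begin{proposition}[Time reversal]
Start from $N$ independent samples of $p$, run \eqref{eq:particles} backward in
time, and merge clusters when they meet. Almost surely, all the particles merge
in finite time through $N-1$ binary collisions. The partition into clusters is
the additive coalescent, that is, the Markov chain in which $A$ and $B$ merge
at rate $m_A+m_B$. At each time, given the history of the partition, the
cluster positions are independent with law $p$.
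\end{proposition}

\begin{proof}
Suppose that the configuration has law $P_\pi$, where $\pi$ has $k\ge2$ blocks.
By Theorem~\ref{thm:wp}, it equals $\Psi_\pi(\{A,B\},z,\theta,\tau)$ for a
quadruple of law $\Lambda_\pi$. The backward flow decreases $\tau$ at unit
speed. Given $\tau>t$, the configuration after time $t$ again has law $P_\pi$,
because $\tau$ is exponential. The pair $\{A,B\}$ collides at rate $m_A+m_B$.
Given the pair and the collision time, the merged configuration $z$ has law
$P_{\pi^{AB}}$. Induction on the number of blocks finishes the proof.
\end{proof}

\section{Proof of Global Well-Posedness}
\label{sec:proof}

\subsection{The Green function}

We use two standard facts in the compact case. First, $G$ is smooth on
$\bar\Omega\times\bar\Omega$ away from the diagonal. Second,
$G=\int_0^\infty(k_t-1)\,dt$, where the heat kernel $k_t\ge0$ of $\Lp$
converges to $1$ uniformly and exponentially. It satisfies
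$k_t(x,y)\ge ct^{-d/2}$ for $|x-y|^2\le t\le1$; see \cite{GSC} for the Neumann
case. Since $d\ge2$, it follows that in the compact case
\begin{equation}
\label{eq:barrier}
 G\text{ is bounded below, and }G(x,y)\to+\infty
 \text{ uniformly as }|x-y|\to0 .
\end{equation}

Now let $\Omega=\R^d$. Let $U_L$ be the ball of radius $L$ about the origin,
and put $Z_L=p(U_L)$. Let $G_L$ be $Z_L^{-1}$ times the Green function of the
density $p/Z_L$ on $U_L$, so that
\[
 -\nabla_x\cdot(p\nabla_xG_L)=\delta_y-p/Z_L .
\]
Write $G_Lf=\int G_L(\cdot,y)f(y)p(y)\,dy$. Fix $\chi\in C_c^\infty(U_1)$ with
$\int\chi p=1$, and add a constant to $G_L$ so that $\int\chi\,(G_L\chi)\,p=0$.

\begin{lemma}[Green function on the whole space]
\label{lem:whole}
As $L\to\infty$, $G_L$ converges in $L^1_{\mathrm{loc}}$, and locally smoothly
away from the diagonal, to a symmetric solution $G$ of \eqref{eq:green}.
\end{lemma}

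\begin{proof}
Fix $a\ge1$ and take $L$ large. Constants below do not depend on $L$. Let $f$
be bounded and supported in $U_a$, with $\int fp=0$. Then $u=G_Lf$ solves
$-\Lp u=f$ with the Neumann condition, and $\int_{U_L}up=0$. Testing with $u$
and using the Poincar\'e inequality on $U_a$ gives
$\int|\nabla u|^2p\le C_a\|f\|_\infty^2$. Interior estimates then bound the
oscillation of $u$ on $\bar U_a$. By the maximum principle and Hopf's lemma,
$u$ attains its extrema in $\bar U_a$. Since $u$ has mean zero,
\begin{equation}
\label{eq:sup}
 \|G_Lf\|_{L^\infty(U_L)}\le C_a\|f\|_\infty .
\end{equation}

A general bounded $f$ supported in $U_a$ can be written as $f=f_0+c\chi$ with
$\int f_0p=0$. By symmetry, the normalization and \eqref{eq:sup},
\[
 \Bigl|\int f\,(G_L\chi)\,p\Bigr|=\Bigl|\int\chi\,(G_Lf_0)\,p\Bigr|
 \le C_a\|f\|_\infty .
\]
Thus $G_L\chi$ is bounded in $L^1_{\mathrm{loc}}$. It solves
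$-\Lp G_L\chi=\chi-1/Z_L$, so it is locally uniformly bounded. Together with
\eqref{eq:sup}, this gives
$\sup_{x\in U_a}\int_{U_a}|G_L(x,y)|p(y)\,dy\le C_a$.

On $U_a\times U_a$, the difference $G_L-G_a$ is therefore bounded in $L^1$. It
solves the elliptic equation
\[
 (\mathcal L_{p,x}+\mathcal L_{p,y})(G_L-G_a)=2/Z_L-2/Z_a .
\]
These differences are consequently precompact in $C^\infty(U_a\times U_a)$. A
diagonal argument gives subsequential limits with the stated properties.

Let $K$ be the difference of two such limits. It is smooth and symmetric. If
$f\in C_c^\infty$ and $\int fp=0$, then $u=Kf$ is bounded by \eqref{eq:sup},
and satisfies $\Lp u=0$ and $\int up=0$. For a cutoff $\eta$, Caccioppoli's
inequality gives
$\int\eta^2|\nabla u|^2p\le4\|u\|_\infty^2\|\nabla\eta\|_\infty^2$. Letting
$\eta\to1$ with $\|\nabla\eta\|_\infty\to0$ shows that $u$ is constant, hence
zero. Thus $K(x,\cdot)$ is constant for every $x$. By symmetry $K$ is constant,
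and by the normalization it vanishes.
\end{proof}

\begin{lemma}[Behavior near the diagonal]
\label{lem:local}
For all three choices of $\Omega$, locally uniformly in $x\in\Omega$, we have
$G(x,x-h)\to+\infty$ as $h\to0$, and
\begin{equation}
\label{eq:expansion}
 b(x,x-h)=\frac{h}{s_d\,p(x)|h|^d}+e(x,h),\qquad
 |e|+|\partial_xe|+|h||\partial_he|\le C|h|^{3/2-d}.
\end{equation}
\end{lemma}

\begin{proof}
The function $G$ satisfies \eqref{eq:green} in each variable. By elliptic
regularity, it differs by a smooth function from the kernel of a two-sided
parametrix of $-\nabla\cdot p\nabla$. This parametrix is a classical
pseudodifferential operator with principal symbol $1/(p(x)|\xi|^2)$. Hence
\[
 G(x,x-h)=\Gamma(h)/p(x)+Q(x,h),
\]
where $\Gamma$ is the fundamental solution of $-\Delta$ and $Q$ is locally the
kernel of an operator of order $-3$. The kernel of an operator of order $\nu$
satisfies
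\[
 |\partial_x^\alpha\partial_h^\beta Q|\le C|h|^{-d-\nu-|\beta|}
 \qquad\text{whenever }d+\nu+|\beta|>0;
\]
see \cite[Chapter~VI, \S4]{Stein}. We may use any $\nu\ge-3$. Now
$e=-\Gamma\nabla(1/p)-\partial_xQ-\partial_hQ$. The first term satisfies the
required bounds directly. For the second take $\nu=-3/2$, and for the third
take $\nu=-5/2$. Integrating the bound on $\partial_hQ$ gives
$|Q|\le C(1+|h|^{5/2-d})=o(\Gamma(h))$, so $G\to+\infty$.
\end{proof}

\subsection{Local existence and uniqueness from a collision}
\label{sub:local}

Fix $A,B\in\pi$ and put $m=m_A+m_B$. Near their collision set, write
\[
 x_A=y+\frac{m_B}{m}\,r\theta,\qquad x_B=y-\frac{m_A}{m}\,r\theta,\qquad
 z=\bigl(y,(x_C)_{C\ne A,B}\bigr),\qquad w=(z,\theta).
\]
In these coordinates $dx=s_d\,r^{d-1}\,dr\,dz\,\sigma(d\theta)$. Let $z$ range
over a relatively compact open subset of $\X_{\pi^{AB}}$, and let $r$ be small.
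We write $O_1(r^a)$ for a function that is smooth for $r>0$ and is bounded by
$Cr^a$ together with its first derivatives in $w$. By \eqref{eq:expansion},
\[
 b(x_A,x_B)=\frac{\theta\,r^{1-d}}{s_d\,p(y)}+O_1(r^{3/2-d}),\qquad
 b(x_B,x_A)=-\frac{\theta\,r^{1-d}}{s_d\,p(y)}+O_1(r^{3/2-d}).
\]
All other interactions are $O_1(1)$. The leading terms cancel in $\dot y$. They
are parallel to $\theta$, so they do not contribute to $\dot\theta$ either.
Thus \eqref{eq:cluster} becomes
\begin{equation}
\label{eq:radial}
 \dot r=\frac{m\,r^{1-d}}{s_d\,p(y)}\bigl(1+O_1(r^{1/2})\bigr),\qquad
 \dot z=O_1(r^{3/2-d}),\qquad \dot\theta=O_1(r^{1/2-d}).
\end{equation}
In particular $\dot r>0$, and the system is equivalent to
\[
 \frac{dw}{dr}=O_1(r^{-1/2}),\qquad \frac{dt}{dr}=O_1(r^{d-1}).
\]
The right-hand sides and their derivatives in $w$ are bounded by integrable
functions of $r$. Picard iteration gives a unique solution with $w(0)=w_0$ and
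$t(0)=0$. It is $C^1$ in $w_0$, and the variational equation gives
\begin{equation}
\label{eq:variation}
 D_{w_0}w=I+O(r^{1/2})
\end{equation}
in local coordinates. Inverting $r\mapsto t(r)$ gives a solution of
\eqref{eq:cluster} with the prescribed limits. Every such solution can be
parametrized by $r$ near $t=0$, which proves uniqueness. Since
$|dx/dr|\le Cr^{-1/2}$, the path has finite length and is absolutely continuous
up to $t=0$. We continue it by the smooth local flow $\Phi_t$ of $V$ on
$\X_\pi$. This proves Theorem~\ref{thm:wp}(i).

\subsection{The Jacobian}
\label{sub:jac}

The set $\{0<\tau<\zeta\}$ is open, and $\Psi_\pi$ is $C^1$ on it. The map is
injective. Indeed, the maximal backward solution in $\X_\pi$ from $x(\tau)$ has
lifetime $\tau$, and its limits determine the collision datum.

By \eqref{eq:green}, on $\X_\pi$ we have
\begin{equation}
\label{eq:div}
 \nabla\cdot(P_\pi V)=-\sum_{A\in\pi}(1-m_A)P_\pi=-(k-1)P_\pi .
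\end{equation}
Liouville's formula therefore gives
\begin{equation}
\label{eq:liouville}
 (P_\pi\circ\Phi_t)\det D\Phi_t=e^{-(k-1)t}P_\pi
\end{equation}
wherever $\Phi_t$ is defined.

Fix the pair $\{A,B\}$. Let $J(\tau,w_0)$ be the density of the pullback of
$P_\pi$ under $\Psi_\pi$, with respect to $d\tau\,dz_0\,\sigma(d\theta_0)$.
Since $\Psi_\pi(w_0,\tau+t)=\Phi_t(\Psi_\pi(w_0,\tau))$, formula
\eqref{eq:liouville} shows that $e^{(k-1)\tau}J$ does not depend on $\tau$. For
small $\tau$, factor $\Psi_\pi$ as
$(\tau,w_0)\mapsto(r,w_0)\mapsto(r,w)\mapsto x$. This gives
\[
 J=P_\pi(x)\,s_d\,r^{d-1}\,\dot r\,|\det D_{w_0}w| .
\]
As $\tau\downarrow0$, we have $P_\pi(x)\to p(y_0)P_{\pi^{AB}}(z_0)$. The extra
factor $p(y_0)$ cancels the one in \eqref{eq:radial}. Using
\eqref{eq:variation}, we conclude that
\begin{equation}
\label{eq:jacobian}
 J(\tau,w_0)=(m_A+m_B)\,P_{\pi^{AB}}(z_0)\,e^{-(k-1)\tau}.
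\end{equation}
This is the density of $\Lambda_\pi$, and it is positive. Hence $\Psi_\pi$ is a
diffeomorphism onto an open set, and
\begin{equation}
\label{eq:measure}
 P_\pi(\Psi_\pi(S))=\Lambda_\pi(S)
 \qquad\text{for every Borel set }S\subset\{0<\tau<\zeta\}.
\end{equation}

\subsection{Global continuation}
\label{sub:global}

Define the energy and the dissipation by
\[
 E=\sum_{\{A,B\}\subset\pi}m_Am_B\,G(x_A,x_B),\qquad
 \mathcal D=\sum_{A\in\pi}m_A|V_A|^2 .
\]
Since $m_AV_A=-\nabla_{x_A}E$, we have $\dot E=-\mathcal D$ along solutions.

In the compact case, \eqref{eq:barrier} and the decrease of $E$ keep the
clusters uniformly separated. The field $V$ is then smooth up to the boundary,
and $V_A$ is tangent to $\partial\Omega$ when $x_A\in\partial\Omega$. So the
boundary is not reached in finite time, and every solution is global.

Now let $\Omega=\R^d$, where $G$ need not be bounded below. If a solution has
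finite lifetime, then $E\to-\infty$ along it. Otherwise $\mathcal D$ would be
integrable in time, and the solution would converge to a point of $\Omega^\pi$.
This point is not a collision, because $E\to+\infty$ at collisions by
Lemma~\ref{lem:local}. The solution could then be continued.

For $a>0$, let $\beta$ be a smooth nonincreasing function equal to $1$ on
$(-\infty,-a-1]$ and to $0$ on $[-a,\infty)$. Define $E_L$, $V_L$ and
$\mathcal D_L$ on $U_L^\pi$ using $G_L$. By \eqref{eq:barrier}, $\beta(E_L)$
vanishes near all collisions. Away from them,
$\nabla\cdot(P_\pi V_L)=-(k-1)P_\pi/Z_L$. The field $\beta(E_L)P_\pi V_L$ has no
flux through the boundary, so the divergence theorem gives
\[
 \int_{U_L^\pi}|\beta'(E_L)|\,\mathcal D_L\,dP_\pi
 =\frac{k-1}{Z_L}\int_{U_L^\pi}\beta(E_L)\,dP_\pi .
\]
By Lemma~\ref{lem:whole}, Fatou's lemma and dominated convergence,
\begin{equation}
\label{eq:level}
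 \int|\beta'(E)|\,\mathcal D\,dP_\pi\le(k-1)\,P_\pi(E<-a).
\end{equation}

Let $S_t\subset\X_\pi$ be the set of points whose forward lifetime is at most
$t$. Along the solution from a point of $S_t\cap\{E\ge-a\}$, the function
$\beta(E)$ increases from $0$ to $1$, and its derivative is
$|\beta'(E)|\mathcal D$. Integrate over these points and change variables by
\eqref{eq:liouville}. With \eqref{eq:level}, this yields
\[
 P_\pi(S_t\cap\{E\ge-a\})
 \le\int_0^te^{(k-1)s}\,ds\int|\beta'(E)|\,\mathcal D\,dP_\pi
 \le e^{(k-1)t}P_\pi(E<-a).
\]
Letting $a\to\infty$ gives $P_\pi(S_t)=0$. Thus almost every point of $\X_\pi$
has infinite lifetime.

The image of $\{0<\tau<\zeta<\infty\}$ under $\Psi_\pi$ consists of points with
finite lifetime. By \eqref{eq:measure} this set is $\Lambda_\pi$-null, so
$\zeta=\infty$ for almost every collision datum. This proves (ii). The domain
of $\Psi_\pi$ now has $\Lambda_\pi$-measure one, and \eqref{eq:measure} proves
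(iii). The proof of Theorem~\ref{thm:wp} is complete. \qed

\section{A Multimodal Example}
\label{sec:example}

The usual initialization of \eqref{eq:particles} consists of $N$ independent
samples of $q_0$. These particles never collide. We show that no analogue of
\eqref{eq:mse} holds for them, at any time.

\begin{theorem}[Trapping without collisions]
\label{thm:trap}
Let $d\ge2$, $N\ge2$ and $\varepsilon\in(0,1)$. There are smooth probability
densities $p\ge1/2$ and $q_0$ on $\mathbb T^d$, and a set $U$, such that
\[
 \KL{q_0}{p}\le\log2,\qquad p(U)\le\frac{1+\varepsilon}{2},
\]
and the solution of \eqref{eq:particles} with initial law $q_0^{\otimes N}$
satisfies
\[
 \mathbb P\bigl(X_i(t)\in U\text{ for all }i\text{ and all }t\ge0\bigr)
 \ge1-\varepsilon .
\]
\end{theorem}

\begin{proof}
Take $M\ge N^2/\varepsilon$ disjoint balls $\mathsf B(c_l,R)$, with $R<1/4$,
whose union $U$ has volume at most $\varepsilon$. For $\delta<R/4$, let
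$\chi_\delta$ be a smooth radial probability density supported in
$\mathsf B(0,\delta)$. Set
\[
 q_0=\frac1M\sum_{l=1}^M\chi_\delta(\cdot-c_l),\qquad p=\frac{1+q_0}{2}.
\]
Then $q_0\le2p$, and the bounds on the entropy and on $p(U)$ hold. We will
choose $\delta<r<R/4$ so that, for all $l$,
\begin{equation}
\label{eq:inward}
 b(x,y)\cdot(x-c_l)<0\qquad
 \text{if }|x-c_l|=r\text{ and }y\notin\mathsf B(c_l,R).
\end{equation}
This suffices. With probability at least $1-\varepsilon$, the particles start
in different balls $\mathsf B(c_l,\delta)$. At the first time one of them
reached the boundary of its ball $\mathsf B(c_l,r)$, its velocity would point
strictly inward, which is impossible.

Let $u$ be $G(\cdot,y)$ minus its median for Lebesgue measure. We first bound
$u$ in $L^1$ by the usual truncation argument for measure data. The function
$u_s=\max(-s,\min(u,s))$ equals $s$ near $y$. Testing \eqref{eq:green} with it
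gives
\[
 \frac12\int|\nabla u_s|^2\le\int p\,|\nabla u_s|^2=s-\int p\,u_s\le2s .
\]
The Sobolev--Poincar\'e inequality with an exponent $\gamma>2$ yields
$|\{|u|>s\}|\le C_ds^{-\gamma/2}$. Hence $\|u\|_{L^1}\le C_d$, uniformly in
$\delta$ and $y$.

Fix $l$ with $y\notin\mathsf B(c_l,R)$. In this ball write
$u=\bar u+\tilde u$, where $\bar u$ is the spherical average about $c_l$. For
$\delta<r<R$, the divergence theorem gives
\begin{equation}
\label{eq:radial-flux}
 \bar u'(r)=\frac{2\,p(\mathsf B(c_l,r))}{s_d\,r^{d-1}}
 \ge\frac1{Ms_d\,r^{d-1}} .
\end{equation}
Since $p$ is radial in the ball, $\Lp\tilde u=0$ there. In the annulus
$\delta<|x-c_l|<R$, the function $\tilde u$ is harmonic. The $L^1$ bound and
the mean value property give $|\tilde u|\le K$ on the sphere of radius $R/2$,
where $K$ depends only on $d$ and $R$. By the maximum principle, the same bound
holds inside this sphere.

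Choose $r<R/4$ so that the right-hand side of \eqref{eq:radial-flux} exceeds
$8dK/R$. We claim that for small $\delta$, uniformly in $l$ and $y$,
\[
 |\nabla\tilde u|\le8dK/R\qquad\text{on }|x-c_l|=r .
\]
Otherwise, take counterexamples with $\delta\to0$ and $l$ fixed. A subsequence
converges in $C^1_{\mathrm{loc}}$ on the punctured ball of radius $R/2$ to a
harmonic function bounded by $K$. Since $d\ge2$, the singularity is removable.
The gradient of the limit is then at most $4dK/R$ on $\mathsf B(c_l,R/4)$, a
contradiction. Thus the radial derivative of $u$ is positive on $|x-c_l|=r$,
which is \eqref{eq:inward}.
\end{proof}

For the same $p$ and $q_0$, the scheduled solution with $n=1$ satisfies
$\E|\mu_T(U)-p(U)|^2\le2/N$ by \eqref{eq:mse}.

\section{Conclusion}
\label{sec:concl}

Whether the target-independent rate survives at finite $N$ depends on how the
particle system is started. Particles placed independently can be trapped by
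narrow modes. Particles released from collisions satisfy the rate exactly, at
the level of the joint law and for every smooth positive target. The reason is
that the weighted Green function makes both the volume contraction and the flux
out of the collision set independent of $p$.

The results have three limitations. They concern the linear forcing, and we do
not know an exactly solvable closure for the logarithmic forcing of \cite{GWS}.
They compare the particles directly with the target, and we have not proved
that the scheduled or resampled systems follow the mean-field solution at
intermediate times. Finally, they bound the number of particles and the elapsed
time, but not the cost of computing $b$ or of integrating
\eqref{eq:particles}. A Poisson solver is a strong tool, as Moser's
construction of exact transport maps already shows \cite{Moser}. Its cost in
high dimension remains open.

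\appendix

\section{Sampling Method}
\label{sec:method}

To sample, one draws the schedule and $n$ points from $q_0$, integrates
\eqref{eq:cluster} through the stages $k=n+1,\dots,N$, and returns $X(T)$. Each
stage can be started in the variable $r$ of Section~\ref{sub:local}. The
singular part of $b$ is determined locally by $p$, and the remainder requires a
global Poisson solve. We show that errors in this solve are not amplified.

Consider the compact case. Replace $b$ by $\tilde b=b+b_1$, where $b_1$ is
smooth on $\bar\Omega\times\bar\Omega$ and $b_1(\cdot,y)$ is tangent to
$\partial\Omega$. Define the residual $\mathcal R$ by
\[
 \nabla_x\cdot\bigl(p(x)\tilde b(x,y)\bigr)=\delta_y-p(x)+p(x)\mathcal R(x,y).
\]

\begin{theorem}[Inexact Poisson solves]
\label{thm:inexact}
Assume $|\mathcal R|\le\varepsilon$ and $\KL{q_0}{p}<\infty$. The scheduled
solution for $\tilde b$ exists, and its law $\tilde F$ at time $T$ satisfies
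\[
 \Bigl(\frac1N\KL{\tilde F}{p^{\otimes N}}\Bigr)^{1/2}
 \le\Bigl(\frac nN\KL{q_0}{p}\Bigr)^{1/2}+2\sqrt2\,\varepsilon .
\]
\end{theorem}

\begin{proof}
The field $b_1$ contributes only terms $O_1(1)$ in Section~\ref{sub:local}, so
the local construction and the outgoing flux are unchanged. Moreover,
\[
 \dot E\le-\mathcal D+\|b_1\|_\infty\sqrt{\mathcal D}
 \le\tfrac14\|b_1\|_\infty^2 ,
\]
so solutions are global as in Section~\ref{sub:global}. In \eqref{eq:div}, the
factor $-(k-1)$ is replaced by $-(k-1)+W$, where
\[
 W(x)=\sum_{B\in\pi}m_B\sum_{A\ne B}\mathcal R(x_A,x_B).
\]
The map $\Psi_\pi$ remains injective, and its Jacobian \eqref{eq:jacobian} is
multiplied by $\exp\int_0^\tau W(x(s))\,ds$.

Let $f_k(\pi,\cdot)$ be the density of $x(T_k)$ with respect to $P_\pi$, given
$\Pi_k=\pi$. Put $H_k=\E\log f_k(\Pi_k,x(T_k))$, so that $H_n=n\,\KL{q_0}{p}$.
As in the proof of Theorem~\ref{thm:main}, given $\Pi_k=\pi$, the quadruple
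used at stage $k$ has density $f_{k-1}(\pi^{AB},z)$ with respect to
$\Lambda_\pi$. The change of variables formula shows inductively that $f_k$
exists and that
\[
 H_k=H_{k-1}-\E\int_{T_{k-1}}^{T_k}W(x(s))\,ds
    =H_{k-1}-\frac{\E\,W(x(T_k))}{k-1}.
\]
The second equality holds because $\tau_k$ is an independent exponential time
of rate $k-1$. All terms are finite, since $W$ is bounded.

The divergence theorem gives $\int\mathcal R(x,y)p(x)\,dx=0$ for every $y$.
Apply Hoeffding's lemma to $\sum_{A\ne B}\mathcal R(x_A,x_B)$ conditionally on
$x_B$, and then Jensen's inequality with the weights $m_B$. This yields
\[
 \int e^{aW}dP_\pi\le e^{a^2(k-1)\varepsilon^2/2},\qquad a\in\R .
\]
By the variational formula for relative entropy,
$|\E\,W(x(T_k))|\le\varepsilon\sqrt{2(k-1)H_k}$. Therefore
$H_k\le H_{k-1}+\varepsilon\sqrt{2H_k/(k-1)}$, which implies
\[
 \sqrt{H_k}\le\sqrt{H_{k-1}}+\varepsilon\sqrt{2/(k-1)} .
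\]
Sum over $n<k\le N$ and use $\sum_{j=1}^{N-1}j^{-1/2}\le2\sqrt N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBG}
S.~Banerjee, K.~Balasubramanian and P.~Ghosal.
Improved finite-particle convergence rates for Stein variational gradient
descent. \emph{ICLR}, 2025.

\bibitem{BK}
S.~Banerjee and D.~Kim.
Quantitative target convergence and uniform-in-time propagation of chaos for
Langevin-regularized SVGD. arXiv:2608.28827, 2026.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CGMS}
Z.~Cai, W.~Gan, B.~Miao and Z.~Shi.
Accelerating Langevin dynamics with weighted Laplacian flow: global
well-posedness and exponential convergence. arXiv:2610.35892, 2026.

\bibitem{CPPR}
S.~Chatterjee, R.~Peled, Y.~Peres and D.~Romik.
Gravitational allocation to Poisson points.
\emph{Ann. of Math.} 172, 2010.

\bibitem{Chewi}
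S.~Chewi, T.~Le Gouic, C.~Lu, T.~Maunu and P.~Rigollet.
SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence.
\emph{NeurIPS}, 2020. arXiv:2006.02509.

\bibitem{GWS}
W.~Gan, T.~Wang and Z.~Shi.
Weighted Laplacian flow: a deterministic particle flow with exponential
convergence. arXiv:2608.21831, 2026.

\bibitem{Giraud}
C.~Giraud.
Gravitational clustering and additive coalescence.
\emph{Stochastic Process. Appl.} 115, 2005.

\bibitem{GSC}
P.~Gyrya and L.~Saloff-Coste.
\emph{Neumann and Dirichlet Heat Kernels in Inner Uniform Domains}.
Ast\'erisque 336, 2011.

\bibitem{HPZ}
N.~Holden, Y.~Peres and A.~Zhai.
Gravitational allocation for uniform points on the sphere.
\emph{Ann. Probab.} 49, 2021. arXiv:1704.08238.

\bibitem{LP}
E.~A. Lazar and R.~Pemantle.
Coarsening in one dimension: invariant and asymptotic states.
arXiv:1505.07893, 2015.

\bibitem{LG}
J.~Lee and P.~Ghosal.
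Uniform-in-time and uniform-in-temperature particle approximations of Coulomb
MMD flows. arXiv:2610.15950, 2026.

\bibitem{LWZ}
M.~Lindsey, J.~Weare and A.~Zhang.
Ensemble Markov chain Monte Carlo with teleporting walkers.
arXiv:2106.02686, 2021.

\bibitem{Moran}
P.~A.~P. Moran.
Random processes in genetics.
\emph{Proc. Cambridge Philos. Soc.} 54, 1958.

\bibitem{Moser}
J.~Moser.
On the volume elements on a manifold.
\emph{Trans. Amer. Math. Soc.} 120, 1965.

\bibitem{NSV}
F.~Nazarov, M.~Sodin and A.~Volberg.
Transportation to random zeroes by the gradient flow.
\emph{Geom. Funct. Anal.} 17, 2007.

\bibitem{Pitman}
J.~Pitman.
Coalescent random forests.
\emph{J. Combin. Theory Ser. A} 85, 1999.

\bibitem{Serfaty}
S.~Serfaty.
Mean field limit for Coulomb-type flows.
\emph{Duke Math. J.} 169, 2020.

\bibitem{Stein}
E.~M. Stein.
\emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory
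Integrals}. Princeton University Press, 1993.

\bibitem{TdH}
T.~Teolis and M.~V. de Hoop.
Target-adapted Green--Bessel SVGD: uniform-in-time propagation of chaos and
last-iterate consistency. arXiv:2609.08122, 2026.

\end{thebibliography}

\end{document}
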